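\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{Exact sequential decomposition of finite dynamic games: A public state with the dimension of the common belief}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon dynamic games with asymmetric information and finitely many states, observations and actions. For players who observe independent Markov states through noise, Vasal and Anastasopoulos gave a backward/forward algorithm on common beliefs. It yields a perfect Bayesian equilibrium provided that a fixed-point equation is solvable at every belief. We remove this proviso by changing the public state without raising its dimension. For each period and each finite support of the common belief, our recursion produces a compact semialgebraic state space with the same dimension as the set of beliefs. Beliefs, strategies, values and the state update are continuous on it. The recursion never fails, uses no data from earlier periods, and generates an exact sequential equilibrium, even with correlated states and hidden actions. If a public lottery is available, the state can be taken to be the belief itself outside a lower-dimensional set of beliefs. We show that, in the worst case, our dimension is optimal among semialgebraic state spaces that do not depend on earlier rewards. We also show that the state has to be changed: the original recursion breaks down on an open set of games, and without a lottery an equilibrium may need exponentially many different mixed actions at a single belief.
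\end{abstract}

\section{Introduction}

When people who know different things act repeatedly in view of one another, each action earns a reward and also tells the others something. The second effect drives the herding described in~\cite{Ba92,BHW92}. If every player acts once and cares only about an unknown state, an equilibrium can be computed one player at a time. Players who stay in the game anticipate what their actions will reveal. Strategies then depend on beliefs, and beliefs on strategies, across all periods at once.

A sequential decomposition breaks this circle. It has three ingredients: (a) a \emph{public state} that replaces the public history, (b) a \emph{backward recursion} that solves period $t$ for all values of the state without looking at earlier periods, and (c) a \emph{forward recursion} that assembles these solutions into an equilibrium.

Vasal and Anastasopoulos~\cite{VA16} proposed such a decomposition for games in which actions are public and each player makes noisy observations of her own Markov state. Their public state is the common belief about the players' private beliefs. Their main theorem~\cite[Theorem~1]{VA16} says that if a certain fixed-point equation has a solution in every period and at every belief, then the forward recursion produces a perfect Bayesian equilibrium (PBE). Such an equilibrium is called structured (SPBE).

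Equilibria based on beliefs alone are known not to exist in some closely related models~\cite{MT13,Tang23,TST24}. The obstacle is that a player who is indifferent at some belief may have to mix with probabilities that depend on how the belief was reached. The classical remedy is to append a vector of promised payoffs to the state~\cite{APS90,CK01}, which adds a coordinate for every type of every player. We show that in finite games no additional dimension is needed.

\subsection{Contributions}

All results concern a finite horizon and finite sets of states, observations and actions. Common beliefs then have finite support, and those on a given support form a polytope. Let $m$ be its dimension.

\begin{itemize}
\item[(a)] In Theorem~\ref{thm:main} we give a backward/forward algorithm with no solvability hypothesis. Its state ranges over a compact semialgebraic set of dimension $m$. The state determines the common belief, but several states may carry the same belief. The output is an exact sequential equilibrium. The independence, full support and observed actions assumed in~\cite{VA16} are not needed. At the cost of continuity, the state can be stored as a point of the belief polytope arbitrarily close to the true belief.

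\item[(b)] In Theorem~\ref{thm:lottery} we allow a public lottery. Then there is exactly one state over each belief outside a set of dimension less than $m$, and the equilibrium is still exact.

\item[(c)] In Theorem~\ref{thm:limits} we show that no semialgebraic state space of dimension less than $m$ works in general, if it is to be independent of earlier rewards. Under the assumptions of~\cite{VA16}, we exhibit an open set of games for which their fixed-point equation is unsolvable at some beliefs. We also give $T$-period games in which every PBE uses $2^{T-1}-2$ different mixed actions at one belief.
\end{itemize}

\subsection{Relevant literature}

Two lines of work bear on these results.

\subsubsection{Decompositions on common beliefs}
The common information approach was developed for teams in~\cite{NMT13}. Nayyar et al.~\cite{NGLB14} carried it over to games in which beliefs do not depend on strategies, and in that case it always succeeds. Decompositions that allow signaling appear in~\cite{VSA19,OTT17,VA16,TOT18}, and for Bayesian Nash equilibria with hidden actions in~\cite{OTT23}. Outside special classes of games they are conditional on solvability. Non-existence examples are due to Maskin and Tirole~\cite{MT13}, as reported in~\cite{Tang23}, and to Tang et al.~\cite{Tang23,TST24}. The general existence statement of the preprint~\cite{Va20} conflicts with such examples. Our zero-sum examples use the same mechanism as that of~\cite{Tang23}.

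Tang, Subramanian and Teneketzis~\cite{TST24} prove that suitable strategy-independent compressions of information preserve the existence of sequential equilibria. They ask whether a strategy-dependent compression can do so. Theorem~\ref{thm:main} provides one, when the size of the compressed public history is measured by dimension.

\subsubsection{Set-valued recursions and their topology}
Recursions on sets of continuation payoffs go back to Abreu, Pearce and Stacchetti~\cite{APS90}, and were extended to hidden states by Cole and Kocherlakota~\cite{CK01}. Homologically nontrivial projections of equilibrium sets were used by Kohlberg and Mertens~\cite{KM86,Me89}.

The work closest to ours in method is that of Simon, Spie\.z and Toru\'nczyk~\cite{SST20}. Their Theorem~5 shows that a homological \emph{spanning property} of equilibrium payoffs over beliefs is preserved by backward induction. We use this idea, and Lemmas~\ref{lem:coin} and~\ref{lem:step} below are versions of their Theorems~1 and~5. We add that the solution set can be cut down to dimension $m$ at every step, that this can be done while keeping beliefs consistent in the sense of sequential equilibrium, and that $m$ is optimal. Theorem~\ref{thm:lottery} draws on the convexification arguments of~\cite{SZ90,HRR95}.

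Section~\ref{sec:model} sets up the model. Section~\ref{sec:method} presents the algorithm and the main theorem. Section~\ref{sec:limits} treats public lotteries and lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{General model}
\label{sec:model}

\subsection{Notation}
Subscripts denote time and superscripts denote players, with $-i$ standing for all players but $i$. We write $y_{1:t}=(y_1,\dots,y_t)$, and $\Delta(S)$ for the set of probability distributions on a finite set $S$. Polytopes are compact and convex. The interior $\inte B$ and the boundary $\partial B$ of a polytope are taken in its affine hull.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use the following standard facts~\cite{BCR98,vdD98}.
\begin{itemize}
\item[(R1)] Closures and projections of semialgebraic sets are semialgebraic. Semialgebraic maps do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty semialgebraic $S$.
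\item[(R2)] A compact semialgebraic set has a \emph{triangulation}, that is, a semialgebraic homeomorphism with a finite simplicial complex. Finitely many given closed semialgebraic subsets can be made subcomplexes.
\item[(R3)] A semialgebraic map onto a polytope has a semialgebraic right inverse, which is continuous outside a closed semialgebraic set of lower dimension.
\end{itemize}

\subsection{Model}
There are $N$ players and $T$ periods. The state $x_t$, the private observations $w^i_t$, the actions $a^i_t\in\mathcal A^i$ and the public signals $y_t$ take values in finite sets. The pair $(x_1,w_1)$ has a given law. In period $t$ the players act simultaneously, and player $i$ earns $R^i_t(x_t,a_t)$. If $t<T$, the triple $(y_t,x_{t+1},w_{t+1})$ is then drawn from a kernel $Q_t(\cdot|x_t,a_t)$. Player $i$ knows
\[
h^i_t=(y_{1:t-1},w^i_{1:t},a^i_{1:t-1})
\]
and maximizes her expected total reward. We keep only the histories that have positive probability when all actions do. This game is denoted by $\mathfrak D$.

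Private information is summarized by \emph{types}, which are updated by fixed maps:
\[
\xi^i_1=G^i_0(w^i_1),\qquad \xi^i_{t+1}=G^i_t(\xi^i_t,a^i_t,y_t,w^i_{t+1}).
\]
We call $\omega_t=(x_t,\xi^1_t,\dots,\xi^N_t)$ the \emph{position}. A strategy profile $\beta$ is \emph{type-based} if each $\beta^i_t(\cdot|h^i_t)$ depends only on $(y_{1:t-1},\xi^i_t)$. We require the types to be sufficient, in the sense that
\begin{equation}
\PP^\beta(\omega_t\mid h^i_t)=\PP^\beta(\omega_t\mid y_{1:t-1},\xi^i_t)
\quad\text{for every fully mixed type-based }\beta .
\label{eq:S}
\end{equation}
Similar conditions appear in~\cite{TOT18,TST24}. This is no restriction on the game, because \eqref{eq:S} always holds for $\xi^i_t=(w^i_{1:t},a^i_{1:t-1})$. Coarser types give a smaller state.

Our leading case is the \emph{independent model}. There $x_t=(x^1_t,\dots,x^N_t)$ with $x^i_t\in\mathcal X^i$, and $y_t=a_t$. The pairs $(x^i_1,w^i_1)$ are independent, and the pairs $(x^i_{t+1},w^i_{t+1})$ are drawn independently from kernels $Q^i_t(\cdot|x^i_t,a_t)$. The type $\xi^i_t\in\Delta(\mathcal X^i)$ is player $i$'s belief about her own state. Thus $\xi^i_1$ is the law of $x^i_1$ given $w^i_1$, and
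\begin{equation}
\xi^i_{t+1}(x')\ \propto\ \sum_{x\in\mathcal X^i}\xi^i_t(x)\,Q^i_t(x',w^i_{t+1}|x,a_t).
\label{eq:filter}
\end{equation}
We call an independent model \emph{standard} if its rewards do not depend on $t$, if $Q^i_t(x',w|x,a)=Q^i_x(x'|x,a)Q^i_w(w|x',a)$ for all $t$, and if these kernels and the initial laws have full support. These are the games of~\cite{VA16}.

\subsection{Solution concept: sequential equilibrium}
An assessment $(\beta,\mu)$ consists of a strategy profile and, for each $h^i_t$, a belief about the full history. It is \emph{consistent} if it is a limit of fully mixed profiles together with their Bayesian beliefs. It is a \emph{sequential equilibrium}~\cite{KW82} if, in addition, no player gains at any $h^i_t$ by switching to another strategy. Deviations need not be type-based. Every sequential equilibrium is a PBE.

We use the one-shot deviation principle~\cite{HJS96}: in a finite game with perfect recall, a consistent assessment is a sequential equilibrium if no player gains at any information set by changing her action at that set alone.

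\section{A methodology for constructing sequential equilibria of the game $\mathfrak D$}
\label{sec:method}

We first describe the space of common beliefs. A \emph{frame} is a finite nonempty set $\Omega$ of positions, to be thought of as those that the public history has not made impossible. Let $S^i$ be the set of types of player $i$ occurring in $\Omega$. A \emph{prescription} is a point
\[
\gamma=\big(\gamma^i(\cdot|\xi^i)\big)_{i,\xi^i}\in\Gamma(\Omega):=\prod_i\Delta(\mathcal A^i)^{S^i}.
\]
For $\omega=(x,\xi)$ we write $\gamma(a|\omega)=\prod_j\gamma^j(a^j|\xi^j)$, and we define $\gamma^{-i}(a^{-i}|\omega)$ likewise.

For $t<T$, let $K_t(y,\omega'|\omega,a)$ be the law of the next signal and position induced by $Q_t$ and the maps $G^i_t$. Let $\Omega_y$ consist of all $\omega'$ such that $K_t(y,\omega'|\omega,a)>0$ for some $\omega\in\Omega$ and some $a$. From now on $y$ ranges over the signals with $\Omega_y\neq\emptyset$, and over the empty set if $t=T$. For a strictly positive law $\pi$ on $\Omega$ and $\gamma\in\inte\Gamma(\Omega)$, Bayes' rule gives the next common belief
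\begin{equation}
F_t(\pi,\gamma,y)(\omega')\ \propto\ \sum_{\omega,a}\pi(\omega)\gamma(a|\omega)K_t(y,\omega'|\omega,a).
\label{eq:F}
\end{equation}

In general the \emph{belief polytope} is $B(\Omega)=\Delta(\Omega)$. In the independent model a smaller one suffices. There we use only the frames
\begin{equation}
\Omega=\{(x,\xi):\ \xi^i\in S^i\text{ and }\xi^i(x^i)>0\text{ for all }i\},
\label{eq:frame}
\end{equation}
with $S^i\subset\Delta(\mathcal X^i)$ finite, and we put $B(\Omega)=\prod_i\Delta(S^i)$. The point $(\pi^i)_i$ stands for the law $\prod_i\pi^i(\xi^i)\xi^i(x^i)$. These are the beliefs of~\cite{VA16} carried by the sets $S^i$. In both cases we write $m(\Omega)=\dim B(\Omega)$.

\begin{lemma}
\label{lem:bayes}
The independent model satisfies \eqref{eq:S}, and if $\Omega$ has the form \eqref{eq:frame}, so does every $\Omega_y$. For either choice of belief polytope, $F_t(\cdot,\cdot,y)$ is a continuous semialgebraic map from $\inte B(\Omega)\times\inte\Gamma(\Omega)$ to $\inte B(\Omega_y)$.
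\end{lemma}
\begin{IEEEproof}
The computation is in Appendix~\ref{app:bayes}.
\end{IEEEproof}

In this notation, the recursion of~\cite{VA16} asks at every belief $\pi$ for a prescription $\gamma=\theta_t[\pi]$ such that, for all $i$ and $\xi^i$,
\begin{equation}
\gamma^i(\cdot|\xi^i)\in\arg\max_{\alpha\in\Delta(\mathcal A^i)}
\E^{\alpha,\gamma^{-i},\pi}\Big[R^i_t(x_t,a_t)+\bar V^i_{t+1}\big(F_t(\pi,\gamma,a_t),\xi^i_{t+1}\big)\Bigm|\xi^i_t=\xi^i\Big].
\label{eq:VA}
\end{equation}
The maximum defines $\bar V^i_t(\pi,\xi^i)$, with $\bar V^i_{T+1}=0$, and a convention extends $F_t$ to actions of probability zero. One solution is kept at each belief. We shall instead keep an $m(\Omega)$-dimensional set of solutions, without asking it to be the graph of a function.

We also record what each type believes. Let $M(\Omega)$ be the polytope of all families $\nu=(\nu^i(\cdot|\xi^i))_{i,\xi^i\in S^i}$, where $\nu^i(\cdot|\xi^i)$ is a law on the positions of $\Omega$ in which player $i$ has type $\xi^i$. For $\pi\in\inte B(\Omega)$, let $\kappa(\pi)\in\inte M(\Omega)$ be the family of conditional laws of $\pi$.

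\subsubsection{Backward recursion}
For $t=T,\dots,1$ and each frame $\Omega$ we define a state space $Z_t(\Omega)$. It is a subset of
\[
\cP=B(\Omega)\times M(\Omega)\times\Gamma(\Omega)\times\prod_y Z_{t+1}(\Omega_y),
\]
where the last factor is absent if $t=T$. For $z=(\pi,\nu,\gamma,(z_y)_y)\in\cP$, define the belief, the prescription and the next state by
\[
\Phi(z)=\pi,\qquad\theta[z]=\gamma,\qquad U(z,y)=z_y .
\]
For $\omega=(x,\xi)\in\Omega$, put
\begin{align}
L^i(z,\omega,a)&=R^i_t(x,a)+\sum_{y,\omega'}K_t(y,\omega'|\omega,a)V^i_{t+1}(z_y,\omega'),\label{eq:L}\\
V^i_t(z,\omega)&=\sum_a\gamma(a|\omega)L^i(z,\omega,a),\label{eq:V}\\
J^i(z,\xi^i,a^i)&=\sum_{\omega,a^{-i}}\nu^i(\omega|\xi^i)\gamma^{-i}(a^{-i}|\omega)L^i(z,\omega,a).\label{eq:J}
\end{align}
\begin{itemize}
\item[1.] Let $D_t(\Omega)$ be the set of $z\in\cP$ such that
\begin{equation}
\pi\in\inte B(\Omega),\quad\gamma\in\inte\Gamma(\Omega),\quad\nu=\kappa(\pi),\quad\Phi(z_y)=F_t(\pi,\gamma,y)\ \text{ for all }y.
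\label{eq:D}
\end{equation}
\item[2.] Let $E_t(\Omega)$ be the set of $z$ in the closure of $D_t(\Omega)$ such that, for all $i$ and $\xi^i\in S^i$,
\begin{equation}
\gamma^i(\cdot|\xi^i)\in\arg\max_{\alpha\in\Delta(\mathcal A^i)}\sum_{a^i}\alpha(a^i)J^i(z,\xi^i,a^i).
\label{eq:BR}
\end{equation}
\item[3.] Take any triangulation of $E_t(\Omega)$ in which the points with $\Phi(z)\in\partial B(\Omega)$ form a subcomplex. Let $Z_t(\Omega)$ be its $m(\Omega)$-skeleton, that is, the union of the simplices of dimension at most $m(\Omega)$. If $m(\Omega)=0$, keep just one vertex.
\end{itemize}

\subsubsection{Forward recursion}
Let $\pi_1$ be the law of $\omega_1$, and let $\Omega_1$ be its support.
\begin{itemize}
\item[1.] Choose any $z_1\in Z_1(\Omega_1)$ with $\Phi(z_1)=\pi_1$.
\item[2.] Along every history, set
\begin{equation}
\beta^{*,i}_t(\cdot|h^i_t)=\theta^i[z_t](\cdot|\xi^i_t),\qquad z_{t+1}=U(z_t,y_t).
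\label{eq:forward}
\end{equation}
\end{itemize}

\begin{theorem}
\label{thm:main}
Let $\mathfrak D$ be a finite game as in Section~\ref{sec:model}, with types satisfying \eqref{eq:S}. The following hold for any choice of triangulations.
\begin{itemize}
\item[(a)] Every $Z_t(\Omega)$ is a compact semialgebraic set of dimension $m(\Omega)$, constructed from $\Omega$ and the data of periods $t,\dots,T$ alone. The maps $\Phi$, $\theta$, $V_t$ and $U(\cdot,y)$ are continuous and semialgebraic, and $\Phi$ maps $Z_t(\Omega)$ onto $B(\Omega)$. In particular, $z_1$ exists.
\item[(b)] For every choice of $z_1$ there are beliefs $\mu^*$ such that $(\beta^*,\mu^*)$ is a sequential equilibrium of $\mathfrak D$. At every public history of positive probability, $\Phi(z_t)$ is the conditional law of $\omega_t$.
\item[(c)] For every $\varepsilon>0$ there is an injective semialgebraic map $c:Z_t(\Omega)\to\inte B(\Omega)$ with $\|c(z)-\Phi(z)\|\le\varepsilon$ for all $z$.
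\end{itemize}
\end{theorem}
\begin{IEEEproof}
We show that $\Phi$ pulls the top cohomology class of $(B(\Omega),\partial B(\Omega))$ back to a nonzero class. This property passes from one period to the preceding one. It concerns cohomology in degree $m(\Omega)$, so it survives Step~3. The details are in Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Remarks}

\textbf{Remark}: If there is one state over each belief in period $t+1$, then in the independent model \eqref{eq:BR} is equation \eqref{eq:VA}, except that beliefs after unexpected actions are chosen as part of the solution. In general $\beta^*$ is not an SPBE, and by Theorem~\ref{thm:limits}(b) it cannot always be one. It can nevertheless be written in the same form. The belief $\hat\pi_t=c(z_t)$ has support $\Omega$, so it determines both the frame and the state. Hence
\[
\beta^{*,i}_t(\cdot|h^i_t)=\hat\theta^i_t[\hat\pi_t](\cdot|\xi^i_t),
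\]
where $\hat\pi_t$ is updated recursively and stays within $\varepsilon$ of the common belief. Incentives remain exact.

\textbf{Remark}: In the independent model $m(\Omega)=\sum_i(|S^i|-1)$. With noisy observations this can grow with $t$, as does the support of the belief used in~\cite{VA16}. With perfect observations, the setting of~\cite{VSA19}, it is at most $\sum_i(|\mathcal X^i|-1)$ for all $t$ and $T$.

\textbf{Remark}: A single game has finitely many histories, so a state chosen after solving the whole game could take finitely many values. The content of Theorem~\ref{thm:main} is that $Z_t(\Omega)$ is fixed first. It serves for every prior and every sequence of earlier periods that leads to the frame $\Omega$. Since all maps are semialgebraic, the bound is not achieved by packing several real numbers into one. Step~3 is needed for the bound: if all rewards vanish and Step~3 is omitted, the prescription at every later public history is a free parameter.

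\textbf{Remark}: A given game requires only finitely many frames. For rational data, each step is a finite computation, by quantifier elimination and effective triangulation~\cite{BPR06}. We claim no bound on the running time or on the number of simplices.

\section{How far the common belief suffices}
\label{sec:limits}

\subsection{Games with a public lottery}
Suppose that, before acting in each period $t\ge2$, all players see a uniform random variable on $[0,1]$ that is independent of the past. The equilibria below read it only through a finite partition of $[0,1]$ into intervals. Sequential equilibrium refers to the finite game in which the interval is announced.

\begin{theorem}
\label{thm:lottery}
Let $\mathfrak D$ be as in Theorem~\ref{thm:main}, and add a public lottery. There are compact semialgebraic sets $Z_t(\Omega)$ of dimension $m(\Omega)$, constructed from $\Omega$ and the data of periods $t,\dots,T$, with continuous semialgebraic maps $\Phi$, $\theta$, $V_t$ such that:
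\begin{itemize}
\item[(a)] $\Phi$ is onto $B(\Omega)$. Outside a closed semialgebraic set $\Sigma\subset B(\Omega)$ of dimension less than $m(\Omega)$, every belief carries exactly one state, which depends continuously on it. Moreover, $\dim\Phi^{-1}(\Sigma)<m(\Omega)$.
\item[(b)] Each state and signal $y$ specify a lottery over at most $N|\Omega_y|+1$ next states, all with the same belief. Starting from any $z_1$ with $\Phi(z_1)=\pi_1$, drawing the states by these lotteries and playing $\theta[z_t]$ gives a sequential equilibrium.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The construction is in Appendix~\ref{app:lottery}.
\end{IEEEproof}

Thus, with a lottery, the strategies have the structured form of~\cite{VA16} at almost every belief of every frame. We do not claim that play avoids $\Sigma$.

\subsection{Examples and lower bounds}
We return to the independent model without a lottery. In this subsection, the belief after an action profile of probability zero may be any point of the belief polytope of the new frame, both in a PBE and in \eqref{eq:VA}. The results therefore do not depend on a convention for such beliefs.

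\begin{theorem}
\label{thm:limits}
\begin{itemize}
\item[(a)] For every $m\ge1$ there is a family of two-player, two-period zero-sum games that differ only in their first-period rewards and have a single second-period frame $\Omega$, with $m(\Omega)=m$, for which the following holds. Let $(\Phi,\theta):Z\to B(\Omega)\times\Gamma(\Omega)$ be semialgebraic. Suppose that every game of the family has a type-based PBE whose second-period pairs of belief and prescription all lie in the image of this map. Then some fiber of $\Phi$ has dimension at least $m$.
\item[(b)] For every $T\ge3$ there is a standard two-player zero-sum game with $T$ periods and binary actions, in which one player has no private information, with the following property. In every PBE, this player uses pairwise different mixed actions at $2^{T-1}-2$ public histories of period $T$ that carry the same common belief. In particular, the game has no SPBE.
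\item[(c)] There is a nonempty open set of standard three-player, two-period games with the following property. Whatever solution $\theta_2$ of \eqref{eq:VA} is chosen in period $2$, equation \eqref{eq:VA} has no solution in period $1$ at a continuum of beliefs.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The games are constructed in Appendix~\ref{app:limits}.
\end{IEEEproof}

\textbf{Remark}: Part (a) shows that the dimension in Theorem~\ref{thm:main} is optimal. It also shows that a product of the belief polytope with a semialgebraic set of labels can need dimension $2m$. The set $Z_t(\Omega)$ does better because its fibers are large only over small sets of beliefs. In part (c), the set is open in the space of all rewards, initial laws and kernels, including kernels that depend on actions.

\section{Conclusion}
\label{sec:concl}
In finite dynamic games with asymmetric information, the common belief is not always an adequate public state, but its dimension is always adequate. We gave a backward recursion on a state of that dimension which never fails and produces exact sequential equilibria, and we showed that the dimension cannot be lowered in general. With a public lottery, the state differs from the belief only over a lower-dimensional set. In finite games, recursive descriptions of informational cascades such as those of~\cite{VA16} can thus be based on a generating function that is known to exist. We leave open how many simplices the state spaces need, and whether a comparable dimension bound holds for an infinite horizon.

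\appendices

\section{(Proof of Lemma~\ref{lem:bayes})}
\label{app:bayes}
\begin{IEEEproof}
If $\pi$ and $\gamma$ are strictly positive, the right side of \eqref{eq:F} is a polynomial that is positive exactly for $\omega'\in\Omega_y$. This proves the last claim when $B(\Omega)=\Delta(\Omega)$.

Consider the independent model under a fully mixed profile. As in~\cite{VA16}, the probability of $(x_{1:t},w_{1:t},a_{1:t-1})$ is a product over $i$ of factors that depend only on $(x^i_{1:t},w^i_{1:t},a_{1:t-1})$. The pairs $(x^i_{1:t},w^i_{1:t})$ are therefore independent given $a_{1:t-1}$. The strategy terms in these factors do not involve the states, so the law of $x^i_t$ given $h^i_t$ is $\xi^i_t$. Hence the law of $\omega_t$ given $h^i_t$ is
\[
\xi^i_t(x^i_t)\prod_{j\ne i}\PP(x^j_t,\xi^j_t\mid a_{1:t-1}).
\]
It depends on $h^i_t$ only through $(a_{1:t-1},\xi^i_t)$, which gives \eqref{eq:S}.

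By \eqref{eq:filter}, $\sum_x\xi^i(x)Q^i_t(x',w|x,a)=p^i(w|\xi^i,a)\,\zeta^i(x')$, where $p^i(w|\xi^i,a)$ is the probability of $w$ and $\zeta^i$ is the updated type. Substituting into \eqref{eq:F} gives $F_t(\pi,\gamma,a)(x',\zeta)=\prod_i\tilde\pi^i(\zeta^i)\zeta^i(x'^i)$, with
\[
\tilde\pi^i(\zeta^i)\ \propto\ \sum\pi^i(\xi^i)\gamma^i(a^i|\xi^i)p^i(w|\xi^i,a).
\]
The sum is over the pairs $(\xi^i,w)$ that update to $\zeta^i$. So the support $\Omega_a$ of this law has the form \eqref{eq:frame}, and $(\tilde\pi^i)_i$ is a point of $\inte B(\Omega_a)$ given by rational functions of $(\pi,\gamma)$ with positive denominators.
\end{IEEEproof}

\section{(Proof of Theorem~\ref{thm:main})}
\label{app:main}
The proof uses two notions, whose properties are established in Appendix~\ref{app:lemmas}. Cohomology has coefficients in $\mathbb Z/2$. We use its standard properties for polyhedral pairs~\cite{Ha02}, which apply by (R2). For a polytope $B$ of dimension $m$, let $e_B$ be the generator of $H^m(B,\partial B)$.

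\begin{definition}
A continuous semialgebraic map $\Phi$ from a compact semialgebraic set $Z$ to $B$ is \emph{essential} if $\Phi^*e_B\ne0$ in $H^m(Z,\Phi^{-1}(\partial B))$.
\end{definition}

For $m=0$ this says that $Z$ is nonempty.

Next, fix $t$ and $\Omega$. The sequences $y_{t:n-1}$, $t\le n\le T$, that lead to nonempty frames are the nodes of a finite tree. A \emph{plan} assigns a prescription to every node. An \emph{array} assigns to every node a law on its frame, a family $\nu$ and a prescription. A strictly positive law $\pi$ on $\Omega$ and a fully mixed plan $\sigma$ determine an array $\sA(\pi,\sigma)$ through \eqref{eq:F} and conditioning on types. A point $z\in\cP$ determines the array $\sA[z]$ that has $(\pi,\nu,\gamma)$ at the root and $\sA[z_y]$ on the subtree after $y$. The map $z\mapsto\sA[z]$ is continuous.

\begin{definition}
An array is \emph{consistent} if it is a limit of arrays $\sA(\pi^n,\sigma^n)$.
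\end{definition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) We show by backward induction that $Z_t(\Omega)$ is compact and semialgebraic and that $\Phi$ is essential on it. Assume this for period $t+1$; nothing is assumed if $t=T$. The maps $\Phi$, $\theta$ and $U$ are coordinate projections, and \eqref{eq:L}--\eqref{eq:J} are polynomials. So $E_t(\Omega)$ is compact and semialgebraic, by Lemma~\ref{lem:bayes} and (R1). By Lemma~\ref{lem:step}, $\Phi$ is essential on $E_t(\Omega)$. By Lemma~\ref{lem:basic}(iii) it is essential on $Z_t(\Omega)$; if $m(\Omega)=0$, one vertex suffices. This completes the induction.

By Lemma~\ref{lem:basic}(i), $\Phi$ is onto. Hence $\dim Z_t(\Omega)\ge m(\Omega)$ by (R1), and Step~3 gives the reverse inequality.

(b) The law $\pi_1$ is strictly positive on $\Omega_1$. By Lemma~\ref{lem:cons} there are fully mixed plans $\sigma^n$ with
\begin{equation}
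\sA(\pi_1,\sigma^n)\to\sA[z_1].
\label{eq:conv}
\end{equation}
Each $\sigma^n$ is a fully mixed type-based profile of $\mathfrak D$, and $\sigma^n\to\beta^*$. The beliefs in $\sA(\pi_1,\sigma^n)$ are $\PP^{\sigma^n}(\omega_t|y_{1:t-1})$ and $\PP^{\sigma^n}(\omega_t|y_{1:t-1},\xi^i_t)$. The claim about $\Phi(z_t)$ follows from \eqref{eq:conv}.

Pass to a subsequence along which the Bayesian beliefs of $\sigma^n$ converge at every information set, and call the limit $\mu^*$. Then $(\beta^*,\mu^*)$ is consistent. By \eqref{eq:S} and \eqref{eq:conv}, the law of $\omega_t$ under $\mu^*(\cdot|h^i_t)$ is the entry $\nu^i(\cdot|\xi^i_t)$ of $z_t$.

Take any full history at the start of period $t$, with public state $z_t$ and position $\omega$. By \eqref{eq:L}, \eqref{eq:V} and backward induction, player $i$'s expected reward from then on under $\beta^*$ is $V^i_t(z_t,\omega)$. So if she plays $a^i$ at $h^i_t$ and follows $\beta^*$ afterwards, her expected reward from period $t$ on under $\mu^*$ is $J^i(z_t,\xi^i_t,a^i)$. By \eqref{eq:BR}, no such deviation is profitable. The one-shot deviation principle finishes the argument.

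(c) If $m(\Omega)=0$, both sets are single points. Otherwise, subdivide the triangulation until $\Phi$ varies by less than $\varepsilon/2$ on each simplex. The relatively open simplices partition $Z_t(\Omega)$. For each of them choose an open ball in $\inte B(\Omega)$ that lies within $\varepsilon/2$ of a value of $\Phi$ on that simplex. There are finitely many, so the balls can be made pairwise disjoint. Each simplex has dimension at most $m(\Omega)$ and can be embedded affinely in its ball. These embeddings define $c$.
\end{IEEEproof}

\section{(Supporting lemmas)}
\label{app:lemmas}

\begin{lemma}
\label{lem:basic}
Let $\Phi:Z\to B$ be essential, with $m=\dim B$.
\begin{itemize}
\item[(i)] $\Phi$ is onto.
\item[(ii)] If $\Phi':Z'\to B'$ is essential, so is $\Phi\times\Phi':Z\times Z'\to B\times B'$.
\item[(iii)] If $Z$ is triangulated with $\Phi^{-1}(\partial B)$ as a subcomplex, then $\Phi$ is essential on the $m$-skeleton.
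\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) If $\Phi$ misses $b\in\inte B$, then $\Phi^*$ factors through $H^m(B\setminus\{b\},\partial B)=0$. So the image contains $\inte B$, and it is closed.

(ii) We have $e_{B\times B'}=e_B\times e_{B'}$. Its pullback is $\Phi^*e_B\times\Phi'^*e_{B'}$, which is nonzero by the K\"unneth theorem for pairs over a field.

(iii) The relative simplicial cochain complexes of $Z$ and of its $m$-skeleton agree in degrees at most $m$. An $m$-cocycle is therefore a coboundary on the skeleton only if it is one on $Z$. So restriction is injective on $H^m$.
\end{IEEEproof}

\begin{lemma}
\label{lem:coin}
Let $B$ and $C$ be polytopes, let $(\Phi,\Psi):\cP\to B\times C$ be essential, and let $E\subset\cP$ be closed and semialgebraic. Suppose that for every open set containing $E$ there is a continuous $g:\cP\to\inte C$ such that this open set contains $\{z:\Psi(z)=g(z)\}$. Then $\Phi$ is essential on $E$.
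\end{lemma}
\begin{IEEEproof}
Put $m=\dim B$, $k=\dim C$, $A=\Phi^{-1}(\partial B)$ and $A'=\Psi^{-1}(\partial C)$. By hypothesis,
\begin{equation}
\Phi^*e_B\smile\Psi^*e_C\ne0\quad\text{in }H^{m+k}(\cP,A\cup A').
\label{eq:cup}
\end{equation}
Triangulate $\cP$ with $E$, $A$ and $A'$ as subcomplexes, and subdivide barycentrically. Let $\varphi$ be affine on each simplex, equal to $0$ at the vertices in $E$ and to $1$ at the other vertices. Then $E=\varphi^{-1}(0)$. The subpolyhedra $O=\{\varphi\le\frac12\}$ and $O'=\{\varphi\ge\frac12\}$ cover $\cP$. The set $O$ deformation retracts to $E$ by a homotopy that stays within each simplex, so $(O,O\cap A)$ deformation retracts to $(E,E\cap A)$.

Suppose that $\Phi$ is not essential on $E$. Then $\Phi^*e_B$ restricts to zero in $H^m(O,O\cap A)$, which is $H^m(O\cup A,A)$ by excision. By the exact sequence of the triple $(\cP,O\cup A,A)$, the class $\Phi^*e_B$ is the image of some $u\in H^m(\cP,O\cup A)$.

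Choose $g$ for the open set $\{\varphi<\frac12\}$, and identify the affine hull of $C$ with $\R^k$. The map $\Psi-g$ has no zero on $O'$ by the choice of $g$. It has none on $A'$, because $g$ takes interior values. Pulling back the generator of $H^k(\R^k,\R^k\setminus\{0\})$ gives a class $u'\in H^k(\cP,O'\cup A')$.

Fix $c_0\in\inte C$. For $0\le\tau\le1$, the map $\Psi-(1-\tau)g-\tau c_0$ has no zero on $A'$. So the image of $u'$ in $H^k(\cP,A')$ is the pullback of the generator by $\Psi-c_0$, which is $\Psi^*e_C$. The class in \eqref{eq:cup} is therefore the image of $u\smile u'\in H^{m+k}(\cP,\cP)=0$, a contradiction.
\end{IEEEproof}

\begin{lemma}
\label{lem:step}
If $\Phi$ is essential on every $Z_{t+1}(\Omega_y)$, then it is essential on $E_t(\Omega)$.
\end{lemma}
\begin{IEEEproof}
We drop $\Omega$ from the notation. Let
\[
C=M\times\Gamma\times\prod_yB(\Omega_y),\qquad\Psi(z)=\big(\nu,\gamma,(\Phi(z_y))_y\big).
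\]
Then $(\Phi,\Psi):\cP\to B\times C$ is a product of identity maps and essential maps. By Lemma~\ref{lem:basic}(ii) it is essential.

Regard $J(z)=(J^i(z,\xi^i,a^i))$ as a vector in the Euclidean space containing $\Gamma$, and let $\proj$ be the nearest-point map onto $\Gamma$. The equation
\begin{equation}
\gamma=\proj(\gamma+J(z))
\label{eq:proj}
\end{equation}
says that $\langle J(z),\gamma'-\gamma\rangle\le0$ for all $\gamma'\in\Gamma$. It is thus equivalent to \eqref{eq:BR}. Fix $\pi^0\in\inte B$ and $\gamma^0\in\inte\Gamma$. For $0<\eta<1$ put
\begin{equation}
\pi_\eta=(1-\eta)\pi+\eta\pi^0,\qquad\gamma_\eta=(1-\eta)\proj(\gamma+J(z))+\eta\gamma^0,
\label{eq:eta}
\end{equation}
and
\[
g_\eta(z)=\big(\kappa(\pi_\eta),\ \gamma_\eta,\ (F_t(\pi_\eta,\gamma_\eta,y))_y\big).
\]
By Lemma~\ref{lem:bayes}, $g_\eta$ is a continuous map from $\cP$ to $\inte C$.

Suppose $\Psi(z)=g_\eta(z)$. Then $\gamma=\gamma_\eta$, and $(\pi_\eta,\nu,\gamma,(z_y)_y)$ belongs to $D_t$. Every limit of such points $z$ as $\eta\to0$ therefore lies in the closure of $D_t$ and satisfies \eqref{eq:proj}. That is, it lies in $E_t$. Since $\cP$ is compact, any open set containing $E_t$ contains $\{\Psi=g_\eta\}$ for small $\eta$. Lemma~\ref{lem:coin} applies.
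\end{IEEEproof}

\begin{lemma}
\label{lem:cons}
\begin{itemize}
\item[(i)] A consistent array whose root law $\pi$ is strictly positive is a limit of arrays $\sA(\pi,\sigma^n)$ with this same $\pi$.
\item[(ii)] For every $z$ in the closure of $D_t(\Omega)$, the array $\sA[z]$ is consistent.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) Let the array be the limit of $\sA(\pi^n,\sigma^n)$. Since $\pi^n\to\pi$ and $\pi$ is strictly positive, there are $\delta_n\to0$ with $(1-\delta_n)\pi\le\pi^n\le(1+\delta_n)\pi$. Under $\sigma^n$, the probability of reaching a given node and position is a linear function of the root law with nonnegative coefficients. Every belief in the array is a ratio of sums of such probabilities. Replacing $\pi^n$ by $\pi$ multiplies it by a factor between $\frac{1-\delta_n}{1+\delta_n}$ and $\frac{1+\delta_n}{1-\delta_n}$. The limit is unchanged.

(ii) We use backward induction. Consistent arrays form a closed set and $\sA[\cdot]$ is continuous, so we may assume $z\in D_t(\Omega)$. For each $y$, the array $\sA[z_y]$ is consistent by induction. By \eqref{eq:D} its root law is $F_t(\pi,\gamma,y)$, which is strictly positive. By (i), it is the limit of $\sA(F_t(\pi,\gamma,y),\sigma^n_y)$ for some fully mixed plans $\sigma^n_y$. Let $\sigma^n$ use $\gamma$ at the root and $\sigma^n_y$ after $y$. This plan is fully mixed, and $\sA(\pi,\sigma^n)\to\sA[z]$. For $t=T$ the same argument applies, with no subtrees.
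\end{IEEEproof}

\section{(Proof of Theorem~\ref{thm:lottery})}
\label{app:lottery}
\begin{IEEEproof}
Suppose the spaces of period $t+1$ have been constructed, with $\Phi$ onto. For each $y$ let $d=N|\Omega_y|$. Let $\widehat Z_y$ be the set of tuples $(\lambda,z^0,\dots,z^d)$ such that $\lambda\in\Delta(\{0,\dots,d\})$, $z^k\in Z_{t+1}(\Omega_y)$ and $\Phi(z^0)=\dots=\Phi(z^d)$. This set is compact and semialgebraic. On it, let $\Phi$ be the common belief of the $z^k$, and let
\[
V_{t+1}=\sum_k\lambda_kV_{t+1}(z^k)\in\R^d .
\]
For $b\in B(\Omega_y)$, let $\mathcal V_y(b)$ be the set of values of $V_{t+1}$ at the points of $\widehat Z_y$ with belief $b$. By Carath\'eodory's theorem, it is the convex hull of the values at the states of $Z_{t+1}(\Omega_y)$ with belief $b$. So $\mathcal V_y$ has nonempty convex values and a compact graph.

Define $D_t(\Omega)$ and $E_t(\Omega)$ by Steps 1 and 2, with $\widehat Z_y$ in place of $Z_{t+1}(\Omega_y)$. We claim that $\Phi$ maps $E_t(\Omega)$ onto $B(\Omega)$. Fix $\pi\in\inte B(\Omega)$ and $\nu=\kappa(\pi)$. Then $J$, and hence $\gamma_\eta$ in \eqref{eq:eta}, is a continuous function of $\gamma$ and the vectors $v_y=V_{t+1}(z_y)$. Consider the correspondence
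\[
(\gamma,(v_y)_y)\ \longmapsto\ \{\gamma_\eta\}\times\prod_y\mathcal V_y\big(F_t(\pi,\gamma_\eta,y)\big)
\]
on the product of $\Gamma(\Omega)$ with cubes containing all values. It has a fixed point by Kakutani's theorem. This gives a point of $D_t(\Omega)$ with belief $\pi$ and $\gamma=\gamma_\eta$. A limit of such points as $\eta\to0$ satisfies \eqref{eq:proj}, so it lies in $E_t(\Omega)$. The image of $\Phi$ is closed and contains $\inte B(\Omega)$, which proves the claim.

By (R3), $\Phi$ has a semialgebraic right inverse $s:B(\Omega)\to E_t(\Omega)$ that is continuous outside a closed semialgebraic set $\Sigma$ of lower dimension. Replace Step~3 by
\[
Z_t(\Omega)=\overline{s(B(\Omega)\setminus\Sigma)}.
\]
This is a compact subset of $E_t(\Omega)$. Its image under $\Phi$ is closed and dense, so $\Phi$ is onto and the recursion continues. If $s(b_n)\to z$ and $\Phi(z)=b\notin\Sigma$, then $b_n\to b$, and so $z=s(b)$. Thus $s(b)$ is the only state over $b$, and $\Phi^{-1}(\Sigma)=Z_t(\Omega)\setminus s(B(\Omega)\setminus\Sigma)$. By (R1), this set has dimension less than $m(\Omega)$, and $\dim Z_t(\Omega)=m(\Omega)$. This proves (a).

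For (b), the coordinate $z_y=(\lambda,z^0,\dots,z^d)$ of a state prescribes the next state $z^k$ with probability $\lambda_k$. Enlarge the tree of Appendix~\ref{app:main} so that its edges are pairs $(y,k)$, where $k$ has no effect on Bayes' rule. Lemma~\ref{lem:cons} holds on this tree with the same proof. Indeed, at a point of $D_t(\Omega)$ every $z^k$ has belief $F_t(\pi,\gamma,y)$, and the approximating plans are chosen separately for each $(y,k)$.

Fix $z_1$. The tree contains finitely many vectors $\lambda$. Cut $[0,1]$ at all their partial sums. At every node the announced interval then determines an index $k$, which has law $\lambda$ and is independent of the past. So each public history of the enlarged game determines a node, and the approximating plans define fully mixed type-based profiles of that game. Condition \eqref{eq:S} still holds, because conditionally on the announced intervals such a profile is a fully mixed type-based profile of $\mathfrak D$. Finally, $V_{t+1}(z_y)$ is the expected continuation reward before the draw. The proof of Theorem~\ref{thm:main}(b) now applies.
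\end{IEEEproof}

\section{(Proof of Theorem~\ref{thm:limits})}
\label{app:limits}
We describe the examples as \emph{games with fixed signals}. Actions are public, and one player, Bob, has no private information. Every other player $i$ learns at the outset a signal $s^i$. The signals are independent and uniform on finite sets $I^i$. Rewards are functions $r^j_t(s,a_t)$.

\begin{lemma}
\label{lem:embed}
For every game with fixed signals there is a standard game with the same players, actions and horizon, with the following properties in each period. Bob has one type. The types of each other player $i$ correspond one-to-one to the values of her first observation, which has the law of $s^i$. The expected rewards given types and actions are $r^j_t(s,a_t)$. If time-dependent rewards are allowed, the period-$t$ rewards can be constructed from $r_t$ alone.
\end{lemma}
\begin{IEEEproof}
Let the states and observations of an informed player take values in $I^i$. Let $H_i$ be the average of the identity matrix and the matrix with uniform rows. It is symmetric, strictly positive and invertible. Take $x^i_1$ uniform, $w^i_1\sim H_i(x^i_1,\cdot)$ and $x^i_{t+1}\sim H_i(x^i_t,\cdot)$. Let all later observations be uniform and independent of everything else. With $s^i=w^i_1$ we get $\xi^i_t=H_i^t(s^i,\cdot)$. The matrices $H_i^t$ are invertible, so there are functions $\hat r^j_t$ of the informed players' states and the actions with
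\[
\sum_x\prod_iH_i^t(s^i,x^i)\,\hat r^j_t(x,a)=r^j_t(s,a).
\]

To remove the dependence on $t$, give Bob a constant observation and a state $x^B_t\in\mathbb Z/T$. Its initial law is $\frac12(\delta_1+\upsilon)$, where $\upsilon$ is uniform. In each period it increases by one with probability $\frac12$, and is redrawn from $\upsilon$ otherwise. Then $\xi^B_t=2^{-t}\delta_t+(1-2^{-t})\upsilon$.

These $T$ vectors are linearly independent. Indeed, if $\sum_t k_t\xi^B_t=0$, then summing the coordinates gives $\sum_tk_t=0$, and comparing the coordinates shows that $2^{-t}k_t$ does not depend on $t$. So all $k_t$ vanish. Hence there are functions $R^j$ with $\sum_{x^B}\xi^B_t(x^B)R^j(x^B,x,a)=\hat r^j_t(x,a)$ for every $t$.
\end{IEEEproof}

In these games a common belief is a belief about the signals. The observations after the first period are only private coins.

\begin{IEEEproof}[Proof of (a) and (b)]
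Alice knows $s\in I=\{0,\dots,m\}$, where $m\ge1$. She chooses $a_t\in I\cup\{*\}$, and Bob chooses $b_t\in I$. Fix $\rho\in\Delta(I)$. Put $u_a=\delta_a$ for $a\in I$, and $u_*=\rho$. Let $c_1,\dots,c_{T-1}$ be proportional to $2^{-t}$ and sum to one. Bob pays Alice
\[
c_tu_{a_t}(s)+\mathbf 1\{b_t\ne0\}\quad(t<T),\qquad\qquad-\mathbf 1\{b_T=s\}\quad(t=T).
\]
For a sequence $\mathbf a=a_{1:T-1}$ let $\bar u_{\mathbf a}=\sum_tc_tu_{a_t}\in\Delta(I)$. We claim that in every Nash equilibrium, and against every $\mathbf a$, Bob plays $0$ before period $T$ and draws $b_T$ from $\bar u_{\mathbf a}$.

By playing in this way Bob holds Alice to $0$, so her equilibrium payoff is at most $0$. Suppose she plays the fixed sequence $\mathbf a$ against his equilibrium strategy. Let $\beta_{\mathbf a}$ be the law of $b_T$, and let $n_{\mathbf a}\ge0$ be the expected number of his earlier nonzero actions. With signal $s$ she earns
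\[
f_{\mathbf a}(s)=\bar u_{\mathbf a}(s)-\beta_{\mathbf a}(s)+n_{\mathbf a}.
\]
Put $f(s)=\max_{\mathbf a}f_{\mathbf a}(s)$. She has no profitable deviation, so for every $\mathbf a$,
\[
0\ \ge\ \sum_sf(s)\ \ge\ \sum_sf_{\mathbf a}(s)\ =\ (m+1)n_{\mathbf a}\ \ge\ 0 .
\]
Hence $n_{\mathbf a}=0$, $f_{\mathbf a}=f$ and $\sum_sf(s)=0$. Given $s$, let $\mathbf a$ repeat an action in $I\setminus\{s\}$. Then $f(s)=-\beta_{\mathbf a}(s)\le0$. So $f=0$, which proves the claim.

If $\bar u_{\mathbf a}$ has full support, every guess is optimal for Bob after $\mathbf a$ in a PBE. The common belief about $s$ at that history is then uniform.

For (a), take $T=2$, use the time-dependent rewards of Lemma~\ref{lem:embed}, and let $\rho$ range over $\inte\Delta(I)$. Only the first-period rewards depend on $\rho$. After the action profile $(*,0)$, the belief is uniform and Bob plays $\rho$. So the image of the fiber of $\Phi$ over the uniform belief, under Bob's component of $\theta$, contains $\inte\Delta(I)$. By (R1) this fiber has dimension at least $m$.

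For (b), take $m=1$ and delete the action $*$, which the proof of the claim did not use. The $2^{T-1}-2$ nonconstant sequences $\mathbf a$ give vectors $\bar u_{\mathbf a}$ with full support. They are distinct, by the uniqueness of finite binary expansions. Lemma~\ref{lem:embed} makes the game standard.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
Alice knows $s\in\{0,1\}$ and Carol knows $v\in\{0,1\}$. Alice, Bob and Carol choose $a,b,c\in\{0,1\}$, with the following rewards.
\[
\begin{array}{c|ccc}
 &\text{Alice}&\text{Bob}&\text{Carol}\\\hline
t=1& a\big(2s-\tfrac13(1-s)\big)& -3b&\mathbf 1\{c=v\}\\[2pt]
t=2& b-a& b\big(2s(1-v)-1\big)&-c
\end{array}
\]
Realize this game by Lemma~\ref{lem:embed}, and let $\delta=1/100$. Types depend continuously on the kernels, since these have full support. So all standard games in some neighborhood have two properties. Different values of the first observations $s$ and $v$ give different first-period types. Expected rewards, given all observations and actions so far, are within $\delta$ of the table.

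Fix such a game and a solution $\theta_2$. For $p\in[\frac14,\frac12]$, consider the first-period belief with $\PP(s=1)=\frac14$ and $\PP(v=1)=p$. Suppose that \eqref{eq:VA} has a solution at this belief.

In period 2, all types of Alice and Carol play $0$, by strict dominance. Alice's continuation value is therefore within $\delta$ of the probability that Bob plays $1$. Carol's is within $\delta$ of $0$, and Bob's is at most $1+\delta$ in absolute value. It follows that in period 1 Bob plays $0$, Carol plays $c=v$, and Alice plays $1$ if $s=1$. Let $\alpha$ be the probability that Alice plays $1$ if $s=0$.

Consider a profile $(a,0,c)$ of positive probability. The next common belief is determined by $a$, $c$ and the posterior probability $q$ of $s=1$, with no further dependence on $p$. We have $q=1/(1+3\alpha)$ if $a=1$, and $q=0$ if $a=0$. Bob's second-period gain from playing $1$ rather than $0$ is an affine function $\ell_{a,c}(q)$. It is within $2\delta$ of $2q-1$ if $c=0$, and of $-1$ if $c=1$.

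If $\alpha=1$, then $q=\frac14$ after $a=1$, and Bob answers with $0$. With $s=0$, Alice then earns at most $-\frac13+2\delta$. By playing $0$ she would earn at least $-2\delta$, whatever the beliefs. So $\alpha<1$, and Bob answers with $0$ whenever $a=0$ or $c=1$.

Let $\beta$ be the probability that Bob answers $(1,0,0)$ with $1$. For $s=0$, Alice's gain from playing $1$ rather than $0$ in period 1 is
\begin{equation}
(1-p)\,d_0(\beta)+p\,d_1 .
\label{eq:gain}
\end{equation}
Here $d_0(\beta)$ and $d_1$ are her gains given $v=0$ and $v=1$. They do not depend on $p$ or $\alpha$, and they are within $4\delta$ of $\beta-\frac13$ and $-\frac13$ respectively.

If $\alpha=0$, then $q=1$ after $a=1$, so $\beta=1$ and \eqref{eq:gain} is positive. This is a contradiction. Hence $0<\alpha<1$, and \eqref{eq:gain} vanishes. This gives $|(1-p)\beta-\frac13|\le4\delta$, so $0<\beta<1$. Bob is therefore indifferent after $(1,0,0)$, and $q$ is the unique zero of $\ell_{1,0}$.

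The common belief after $(1,0,0)$ thus does not depend on $p$. Neither does the number $\beta$ that $\theta_2$ assigns to it. But \eqref{eq:gain} vanishes only if $p/(1-p)=-d_0(\beta)/d_1$, and this holds for at most one $p$. For all other $p\in[\frac14,\frac12]$, equation \eqref{eq:VA} has no solution.
\end{IEEEproof}

\end{document}
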